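# ON A QUASI-LINEAR RENEWAL EQUATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Bellman gave the law $u(n)\sim c\rho^n$ for the best probability of collecting $n$ units by means of $K$ operations with bounded rewards. We examine how far this law extends to unbounded rewards. We assume that the root $\rho$ exists and that each operation can yield one unit. Let $X_1,\dots,X_K$ be independent copies of the rewards, tilted by $\rho$.

The law, with $c>0$, requires $E\min(X_1,\dots,X_K)<\infty$. For $K\ge2$ no stronger moment of the minimum is required, and every $X_i$ may have infinite mean. When the tilted probabilities are non-increasing we obtain a necessary and sufficient test. Without monotonicity $u(n)\rho^{-n}$ may have no limit, in contrast with the linear renewal theorem. This happens with two operations whose means are infinite by as small a margin as we please, and with three whose tilted tails are as heavy as we please.

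## §1. Introduction

This note concerns the behavior for large $n$ of the solution of

$$(1)\qquad u(n)=\max_{1\le i\le K}\sum_{k\ge1}p_{ik}\,u(n-k),\quad n>0;\qquad u(n)=1,\quad n\le0 .$$

The $i$th operation yields $k$ units with probability $p_{ik}$ and ends the process with the remaining probability. Thus $u(n)$ is the best chance of collecting at least $n$ units. For bounded rewards, Bellman [2, §4] gave the formula

$$(2)\qquad u(n)\sim c\rho^n,\qquad c>0,$$

where $\rho$ is the largest of the roots belonging to the separate operations. The order of magnitude is then that obtained by repeating one best operation.

For unbounded rewards, several operations can together achieve (2) although each alone gives $o(\rho^n)$. We give a test for this in §3, a general obstruction in §4, and examples showing the obstruction to be sharp in §5. In particular, if $0<\alpha_i<1$, tilted tails at least of order $n^{-\alpha_i}$ are compatible with (2) exactly when $\alpha_1+\dots+\alpha_K>1$. In §§6–7 we show that $u(n)\rho^{-n}$ need not converge.

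The case $K=1$ is the renewal theorem of Erdős, Feller and Pollard [4]. Bounded rewards lead to value iteration with finitely many states, cf. [9]. Ties between roots are known to produce aperiodic policies in a related problem with bounded gains [6]. Here they affect the leading term of the value itself.

The closest work known to us is of two kinds. Alexander [1] and Gurel-Gurevich, Peres and Zeitouni [7] steer walks with bounded steps to a target at a given time. Durrett, Kesten and Lawler [3] alternate between fair games to make a profit, and Kesten and Lawler [8] find a condition on the sum of two moment exponents which prevents this. The idea of using different laws on different scales comes from that work. We know of no earlier treatment of (1) with infinite tilted means.

## §2. The Normalized Equation

The following conditions are in force throughout.

(1) (a) $p_{i1}>0$ for every $i$;

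(b) there is a number $\rho$, $0<\rho<1$, with $\max_i\sum_k p_{ik}\rho^{-k}=1$.

Condition (a) excludes periodicity. Let $X_1,\dots,X_K$ be independent, with $P(X_i=k)=\pi_{ik}=p_{ik}\rho^{-k}$ and any remaining mass at $\infty$. Call operation $i$ *maximal* if $X_i$ is finite almost surely.

Conversely, any $K$ laws on the positive integers which charge $1$, together with any $\rho\in(0,1)$, define a process satisfying (1) in which all operations are maximal. Our examples are given in this form, with $\rho$ arbitrary and fixed in advance.

The sequence $w(n)=u(n)\rho^{-n}$ satisfies

$$(2)\qquad w(n)=\max_i\sum_{k\ge1}\pi_{ik}w(n-k),\quad n>0;\qquad w(-k)=\rho^k,\quad k\ge0 .$$

Let $h$ satisfy the same recurrence with $h(0)=1$ and $h(-k)=0$ for $k>0$.

Consider a player who starts at position $n$. At each stage he chooses $i$ and subtracts a fresh copy of $X_i$, called a step, until his position is no longer positive. Then $h(n)$ is his best probability of ending exactly at $0$, and $w(n)$ is his best expected return when ending at $-k$ pays $\rho^k$. By induction,

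$$(3)\qquad 0\le h(n)\le w(n)\le1,\qquad w(n)\le\sum_{k\ge0}\rho^k h(n+k).$$

A play from $n$ has at most $n$ steps. Hence changing each law by at most $\eta$ in total variation changes $w(n)$ and $h(n)$ by at most $n\eta$.

Finally, put

$$(4)\qquad T_i(n)=P(X_i>n),\qquad m_i(n)=E\min(X_i,n),\qquad H(n)=\min_i\frac{T_i(n)}{m_i(n)} .$$

The sequence $H(n)$, $n\ge1$, is non-increasing. We write $\Delta_a$ for the unit mass at $a$.

## §3. An Analogue of a Result of Erdős, Feller and Pollard

The theorem of [4] states that a walk with independent, identically distributed, aperiodic positive integer steps $X$ visits $n$ with probability tending to $1/EX$. The limit is zero if $EX=\infty$. For several operations the condition $EX<\infty$ is replaced by a series.

**Theorem 1.** *Assume (2.1).*

*(a) If $\sum H(n)<\infty$, then $u(n)\sim c\rho^n$ with $c>0$.*

*(b) If $\sum H(n)=\infty$ and each $\pi_{ik}$ is non-increasing in $k$, then $u(n)=o(\rho^n)$.*

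**Proof.** (a) By condensation, the numbers $\epsilon_j=2^jH(2^j)$ are summable. From a position in $(2^{j+1},2^{j+2}]$, repeat an operation $i$ which attains $H(2^j)$ until the position is at most $2^{j+1}$.

We use the truncation familiar from Erickson [5]. Let $\tau$ be the number of steps needed for the steps, each truncated at $2^j$, to total at least $2^{j+1}$. The phase lasts at most $\tau$ steps, and Wald's identity gives $m_i(2^j)E\tau\le3\cdot2^j$. A step exceeding $2^j$ therefore occurs with probability at most $T_i(2^j)E\tau\le3\epsilon_j$. If none occurs, the phase ends in $(2^j,2^{j+1}]$.

Combining these phases and translating the origin, we find that any set of $2^j$ consecutive positive integers can be entered, from any larger position, with probability at least

$$(1)\qquad 1-3\sum_{l\ge j}\epsilon_l .$$

Since $w$ is positive on $[1,2^j]$, it follows that $\liminf w>0$.

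Let $L=\limsup w$. We argue as in [4]. Take $n_\nu\to\infty$ with $w(n_\nu)\to L$, and pass to a subsequence on which one operation $i$ attains the maximum in (2.2). By Fatou's lemma,

$$L\le\pi_{i1}\liminf_\nu w(n_\nu-1)+(1-\pi_{i1})L,$$

so that $w(n_\nu-1)\to L$. Repeating this, we obtain for each $\delta>0$ arbitrarily long intervals of positive integers on which $w>L-\delta$. By (1), $\liminf w\ge L$.

(b) We erect a barrier at each scale, in the manner of [7]. Fix a policy starting from $n$. Let $E_a$ be the event that the first position below $a$ is non-negative, and take $a=4^j\le n$, $j\ge1$.

If operation $i$ is used at $y\ge a$, the probability $\pi_{i,y-x}$ of landing at $x\in[0,a)$ is non-decreasing in $x$. Given $E_a$, the first position below $a$ is therefore at least $a/2$ with probability at least $1/2$.

From such a position, let $Y_1,\dots,Y_\sigma$ be the steps taken until the position is below $a/4$, and let $i_1,\dots,i_\sigma$ be the operations used. Then $\sum\min(Y_l,a)\ge a/4$. At most one $Y_l$ exceeds $a$, and the probability that one does is

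$$E\sum_{l\le\sigma}T_{i_l}(a)\ \ge\ H(a)\,E\sum_{l\le\sigma}m_{i_l}(a)\ =\ H(a)\,E\sum_{l\le\sigma}\min(Y_l,a)\ \ge\ aH(a)/4 .$$

In that case $E_{a/4}$ fails. As $E_{a/4}\subset E_a$, we have $P(E_{a/4})\le(1-aH(a)/8)P(E_a)$. Since $E_1$ is the event of ending at $0$,

$$(2)\qquad h(n)\le\prod_{j\ge1,\ 4^j\le n}\bigl(1-4^jH(4^j)/8\bigr).$$

The product tends to zero by condensation, and (2.3) completes the proof.

Theorem 1(a) applies whenever some $X_i$ has finite mean. The new phenomena below all require a tie between roots.

**Corollary.** *Assume (2.1), and suppose that only the first operation is maximal. Then $u(n)\rho^{-n}$ converges, and the limit is positive if and only if $EX_1<\infty$.*

**Proof.** It remains to treat $EX_1=\infty$. Let $L=\limsup h$, and choose $\theta\in(0,1)$ with $P(X_i<\infty)\le\theta$ for $i\ne1$. Given $\delta>0$, there is a $B$ such that $\sum_k\pi_{ik}h(x-k)\le\theta L+\delta$ for $x>B$ and $i\ne1$.

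A successful play either enters $[0,B]$ using operation 1 alone, or first uses another operation at a position above $B$. By [4], the former event has probability $o(1)$ as $n\to\infty$. Hence $L\le\theta L+\delta$ for every $\delta$, so $L=0$, and $w\to0$ by (2.3).

## §4. A Necessary Condition

We next show that the operations can compensate for one another only to a limited extent. No regularity of the laws is needed.

**Theorem 2.** *Assume (2.1). If $E\min(X_1,\dots,X_K)=\infty$, then*

$$(1)\qquad \liminf_{N\to\infty}\frac1N\sum_{n=1}^N u(n)\rho^{-n}=0 .$$

*In particular, (1.2) requires $\sum_n T_1(n)\cdots T_K(n)<\infty$.*

**Proof.** Suppose that the lower limit is positive. By (2.3),

$$\sum_{n=0}^Nw(n)\le(1-\rho)^{-1}\sum_{n=0}^Nh(n)+O(1).$$

As $h(0)=1$, there is a $\gamma>0$ with

$$(2)\qquad \sum_{n\ge0}h(n)e^{-sn}\ge\gamma/s,\qquad 0<s\le1 .$$

We shall compare the number of totals which the player can form with the number of ways of forming them. The ratio must fall by a fixed factor whenever two operations both contribute on the same range of scales.

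For each $i$, take an independent sequence of copies of $X_i$. Attach to each term $X$ an independent exponential variable $\xi$ of mean one, and call the term *$s$-marked* if $\xi\le sX$. This has probability

$$\psi_i(s)=1-Ee^{-sX_i}.$$

Put $\beta_i(s)=s\psi_i'(s)/\psi_i(s)$. Since $xe^{-x}\le1-e^{-x}$, we have $0\le\beta_i\le1$.

Let $A_i(s)$ be the set of partial sums of the $i$th sequence, including $0$, formed before its first $s$-marked term. Let $L_i(s)=\max A_i(s)$. Summing geometric series gives

$$(3)\qquad E|A_i(s)|=1/\psi_i(s),\qquad EL_i(s)=\psi_i'(s)/\psi_i(s)\le1/s .$$

Define

$$F(s)=E|A_1(s)+\dots+A_K(s)|,\qquad Q(s)=F(s)\prod_i\psi_i(s).$$

By (3), $Q\le1$.

Let the player read his steps from these sequences. If the terms he reads add up to $n$, then with conditional probability $e^{-sn}$ none of them is $s$-marked, and in that case $n\in A_1(s)+\dots+A_K(s)$. Thus (2) yields

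$$(4)\qquad F(s)\ge\gamma/s,\qquad 0<s\le1 .$$

Now let $0<t<s\le1$ and $r_i=\psi_i(s)/\psi_i(t)$. We claim that, for some $\delta=\delta(K,\gamma)>0$,

$$(5)\qquad Q(t)\le Q(s)\ \text{ always};\qquad Q(t)\le(1-\delta)Q(s)\ \text{ if two of the } r_i \text{ are at least } 2 .$$

The $s$-marked terms cut the $i$th sequence into independent, identically distributed runs of unmarked terms, and these runs are independent of the marked terms. Let the first $t$-marked term be the $N_i$th of the $s$-marked terms. Then $N_i$ is geometric on $\{1,2,\dots\}$ with mean $r_i$, and is independent of the runs.

The set $A_i(t)$ is a union of translates of the sets of partial sums of the first $N_i$ runs. Consequently $\sum A_i(t)$ is a union of $\prod N_i$ sets, each a translate of a copy of $\sum A_i(s)$. Let $Z$ be the size of this union, and $V\ge Z$ the sum of the sizes of its constituents. Then

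$$EZ=F(t),\qquad E[V\mid N_1,\dots,N_K]=F(s)\prod N_i,\qquad \frac{Q(t)}{Q(s)}=\frac{EZ}{EV}\le1 .$$

Suppose that $r_1,r_2\ge2$, and put $y_i=N_i/r_i$. For $i=1,2$, let $a_i$ be the mean total of a run, and $b_i$ the mean of a term conditioned to be $s$-marked but not $t$-marked. Using $r_i-1\ge r_i/2$ and (3), we get

$$E[L_i(t)\mid N_i]=N_ia_i+(N_i-1)b_i\le2y_i\bigl(r_ia_i+(r_i-1)b_i\bigr)=2y_iEL_i(t)\le 2y_i/t .$$

Since $Z\le1+\sum L_i(t)$, it follows that

$$(6)\qquad E[Z\mid N_1,N_2]\le\frac{2y_1+2y_2+K-1}{t},\qquad E[V\mid N_1,N_2]=y_1y_2\,EV .$$

By (4), $1/t\le EV/\gamma$. Take $M=\max(2,\,2(K+3)/\gamma)$. When $y_1,y_2\ge M$, the first quantity in (6) is at most

$$\frac{(K+3)y_1y_2}{Mt}\le\tfrac12y_1y_2\,EV,$$

so that $E[V-Z\mid N_1,N_2]\ge EV$. Moreover $P(y_i\ge M)\ge(1-1/r_i)^{Mr_i}\ge4^{-M}$ for $i=1,2$. Hence $EV-EZ\ge16^{-M}EV$, which proves (5).

Set $G(s)=s^{-1}\prod\psi_i(s)$. By (4), $G\le Q/\gamma\le1/\gamma$.

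Let $s_0=1$, and let $s_{b+1}$ be the largest $t<s_b$ for which two of the ratios $\psi_i(s_b)/\psi_i(t)$ are at least $2$. If there is no such $t>0$, put $s_{b+1}=0$ and stop. If the sequence does not stop, then $\prod\psi_i(s_b)\le4^{-b}$, so $s_b\to0$.

On $(s_{b+1},s_b)$ we have $G\le(1-\delta)^b/\gamma$ by (5). Of any two indices, at least one satisfies

$$\int_{s_{b+1}}^{s_b}\beta_i\,\frac{ds}s=\int_{s_{b+1}}^{s_b}d\log\psi_i\le\log2 .$$

Summing over $b$, and using $\beta_j\le1$ for the other index, we obtain

$$(7)\qquad \int_0^1G\,\beta_i\beta_j\,\frac{ds}s\le\frac{\log2}{\gamma\delta},\qquad i\ne j .$$

Now $sG'=G\,(\sum\beta_i-1)$, and Bonferroni's inequality gives

$$\prod(1-\beta_i)\le1-\sum\beta_i+\sum_{i<j}\beta_i\beta_j .$$

Therefore

$$(8)\qquad \int_t^1G\prod_i(1-\beta_i)\,\frac{ds}s\le G(t)-G(1)+\binom K2\frac{\log2}{\gamma\delta},$$

which is bounded as $t\to0$. The left side is the integral of $s^{-2}\prod(\psi_i-s\psi_i')$, and

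$$\psi_i(s)-s\psi_i'(s)=E\bigl[1-(1+sX_i)e^{-sX_i}\bigr]\ge(1-2/e)\,P(X_i>1/s).$$

The substitution $x=1/s$ gives $\int_1^\infty P(\min_iX_i>x)\,dx<\infty$, contrary to the hypothesis.

## §5. The Sharpness of the Condition

By Theorem 2, the law (1.2) is impossible if $T_i(n)\ge\gamma n^{-\alpha_i}$ with $\gamma>0$ and $\sum\alpha_i\le1$. Neither this bound on the exponents nor the moment condition on the minimum can be improved.

**Theorem 3.** *Let $K\ge2$. In each of the following cases there are $K$ maximal operations, with $\pi_{ik}$ non-increasing in $k$, which satisfy (1.2) and have the stated property for some $\gamma>0$.*

*(a) Given $\alpha_i\in(0,1)$ with $\sum\alpha_i>1$: $\ T_i(n)\ge\gamma n^{-\alpha_i}$ for all $i$ and all $n\ge1$.*

*(b) Given a positive, non-increasing, summable sequence $g(n)$, $n\geq 0$: $\ P(\min_iX_i>n)\ge\gamma g(n)$ for all $n$, and the minimum of any $K-1$ of the $X_i$ has infinite mean.*

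In case (b), Theorem 2 shows that removing any one operation destroys (1.2).

**Proof.** It suffices to find finite variables with the stated tails and with $\sum H(n)<\infty$. For we may then replace $X_i$ by a variable uniform on $\{1,\dots,2X_i\}$. The new probabilities are non-increasing and charge $1$. The new tails and truncated means satisfy

$$\tilde T_i(n)\ge T_i(n)/2,\qquad \tilde T_i(2n)\le T_i(n),\qquad \tilde m_i(2n)\ge m_i(n).$$

Thus the tail properties persist, $\tilde H(2n)\le H(n)$, and Theorem 1(a) applies.

(a) Let $A=\sum\alpha_i$, $\theta_1=0$ and $\theta_{i+1}=\theta_i+\alpha_i/A$. For $j\ge1$ put $n_{ij}=\lceil2^{(j+\theta_i)^2}\rceil$, so that $n_{K+1,j}=n_{1,j+1}$. Define $T_i(n)=1$ for $n<n_{i1}$, and

$$(1)\qquad T_i(n)=n_{ij}^{-\alpha_i},\qquad n_{ij}\le n<n_{i,j+1}.$$

Then $T_i(n)\ge n^{-\alpha_i}$. For $j\ge2$ and $n\ge n_{ij}$ we have $m_i(n)\ge n_{ij}\,n_{i,j-1}^{-\alpha_i}$. Hence

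$$(2)\qquad \sum_{n_{ij}\le n<n_{i+1,j}}H(n)\le\frac{n_{i+1,j}}{n_{ij}}\Bigl(\frac{n_{i,j-1}}{n_{ij}}\Bigr)^{\alpha_i}=O\bigl(4^{-j\alpha_i(1-1/A)}\bigr).$$

These intervals cover all large integers, and the bounds are summable.

(b) Let $\delta_j=2^{-j^2}$. Choose integers $1=n_0<n_1<\cdots$ such that, for $j\ge1$,

$$n_{j+1}\ge2n_j/\delta_j,\qquad n_jg(n_j)+\sum_{n\ge n_j}g(n)\le\delta_{j+1}.$$

The sequence $\tau(n)=g(n)+\sum_{j\ge1,\ n_j>n}\delta_j/n_j$ is positive and non-increasing, and for $j\ge1$,

$$(3)\qquad n_j\tau(n_j-1)\ge\delta_j,\qquad n_j\tau(n_j)+\sum_{n\ge n_j}\tau(n)\le3\delta_{j+1}.$$

Assign the block $[n_j,n_{j+1})$ to the operation $i\equiv j\pmod K$. Let $T_i(n)$ be the product of the ratios $\tau(k)/\tau(k-1)$ over those $k\le n$ which are assigned to $i$. Then $\prod_iT_i(n)=\tau(n)/\tau(0)\ge g(n)/\tau(0)$.

In a block $j\ge1$ assigned to $i$,

$$T_i(n)=T_i(n_j-1)\frac{\tau(n)}{\tau(n_j-1)},\qquad m_i(n)\ge n_jT_i(n_j-1).$$

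By (3) the block contributes at most $3\delta_{j+1}/\delta_j$ to $\sum H(n)$, which therefore converges. Also $T_i(n_j)\le3\delta_{j+1}/\delta_j$, so $X_i$ is finite.

The product of the other $K-1$ tails is constant on this block and at least $\delta_j/(n_j\tau(0))$. Its sum over the block is thus at least $1/\tau(0)$. Each $i$ has infinitely many blocks, and the proof is complete.

The condition of Theorem 2 is not sufficient. If $T_i(n)=(n+1)^{-\alpha}$ for all $i$, with $1/K<\alpha<1$, the minimum has finite mean. But $H(n)$ is of order $1/n$, and Theorem 1(b) gives $u(n)=o(\rho^n)$.

## §6. An Oscillating Solution

By §3, the sequence $u(n)\rho^{-n}$ converges if some $X_i$ has finite mean, if only one operation is maximal, or if the tilted probabilities are non-increasing. We now show that convergence can fail otherwise, and that no weaker moment condition can replace the finite mean.

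**Theorem 4.** *Let $0<\epsilon<1$, and let $f(n)>0$ tend to infinity. There is a process satisfying (2.1) with two operations, both maximal, such that $E[X_i/f(X_i)]<\infty$ for $i=1,2$, and*

$$(1)\qquad \liminf u(n)\rho^{-n}=0,\qquad \limsup u(n)\rho^{-n}\ge1-\epsilon .$$

Call a pair $(\mu_1,\mu_2)$ of finitely supported probability laws on the positive integers *good* if $\liminf h>1-\epsilon$ for this pair.

**Lemma 1.** *Given a good pair and $\eta>0$, there are constants $\lambda_1\ge\lambda_2>0$ such that, for all large $N$, the pair*

$$(2)\qquad \mu_i'=(1-\lambda_i/N)\mu_i+(\lambda_i/N)\Delta_N$$

*is good and has $w(\lfloor N/2\rfloor)<\eta$.*

**Proof.** Let the supports of the $\mu_i$ lie in $[1,R]$. Call steps of size $N$ long, and the others short. From $\lfloor N/2\rfloor$, a long step gives a return of at most $\rho^{N/2}$. To finish without one takes at least $\lfloor N/2\rfloor/R$ steps. Hence

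$$w(\lfloor N/2\rfloor)\le e^{-\lambda_2/(2R)}+o(1).$$

Fix $\lambda_2$ with $e^{-\lambda_2/(2R)}<\eta$.

Choose $B\ge1$ and $\delta>0$ so that the original pair has $h\ge1-\epsilon+5\delta$ on $[B,\infty)$. For large $N$ the new pair has $h\ge1-\epsilon+4\delta$ on $[B,B+R)$. Choose in turn $\theta\in(0,1/3)$, a positive integer $J$, and $\lambda_1\ge\lambda_2$ so that

$$(3)\qquad 3\theta\lambda_2\le\delta,\qquad 2\lambda_2/J\le\delta,\qquad RJ/(\theta\lambda_1)\le\delta .$$

Let $N$ be large. From any position beyond $(J+1)N$, operation 2 leads surely into $[JN,(J+1)N)$. We then play in three phases.

First, continue with operation 2 until the residue modulo $N$ lies in $[2\theta N,3\theta N]$. The short steps cannot jump over this interval, and their total in this phase is less than $N$. The expected number of long steps is at most $2\lambda_2$. Except with probability $\delta$ there are fewer than $J$ of them. We then arrive at $kN+x$, with $0\le k\le J$ and $2\theta N\le x\le3\theta N$.

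Second, use operation 1 until $k$ long steps have occurred. The short steps have expected total at most $RJN/\lambda_1$. Except with probability $\delta$, we arrive in $[\theta N,3\theta N]$.

Third, use operation 2 until the position is below $B+R$. This takes at most $3\theta N$ steps. Except with probability $\delta$ all are short, and we arrive in $[B,B+R)$.

Thus the new pair has $\liminf h\ge1-\epsilon+\delta$.

**Proof of Theorem 4.** The pair $(\Delta_1,\Delta_1)$ is good. Apply the lemma repeatedly, with $\eta=1/j$ at stage $j$. Each stage furnishes positions $a_j,b_j\ge j$ with

$$(4)\qquad w(a_j)<1/j,\qquad h(b_j)>1-\epsilon .$$

The constants $\lambda_i$ of a stage are fixed before its $N$. We may therefore take $N$ so large that $\lambda_1/N\le2^{-j-1}$, that $\lambda_1/f(N)\le2^{-j}$, and that the finitely many inequalities (4) from earlier stages persist.

The laws converge in total variation to probability laws with mass at least $1/2$ at $1$ and with $E[X_i/f(X_i)]\le1/f(1)+1$. The inequalities (4) hold in the limit with equality allowed. Since $w\ge h$, this gives (1).

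## §7. Arbitrarily Heavy Tails

Theorem 2 concerns a lower limit, and one might expect sufficiently heavy tails to force $u(n)=o(\rho^n)$. With three operations no lower bound on the tails does so. The result is in the spirit of Shepp's recurrent walks with arbitrarily large steps [10].

**Theorem 5.** *Let $0<\epsilon<1$, and let $g(n)\to0$. There is a process satisfying (2.1) with three operations, all maximal, such that $T_i(n)\ge g(n)$ for $i=1,2,3$ and all large $n$, and such that (6.1) holds.*

We treat each new large step as a new coordinate, so that its length can be chosen afterwards. This requires the game of §2 with steps in $\mathbb Z^d$. Cubes have sides parallel to the axes, and we use the maximum norm.

**Lemma 2.** *Let $d$ laws on $\mathbb Z^d$ have steps of norm at most $R$. Suppose that their means are the columns of an invertible matrix $U$ with $\|U^{-1}\|\le R$. For each $\delta>0$ there is an integer $W=W(d,R,\delta)$ with the following property. There are arbitrarily large cubes from every point of which the player can enter $[-W,W]^d$ with probability at least $1-\delta$, in a number of steps which is bounded on each cube.*

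**Proof.** In the coordinates $y=U^{-1}x$, operation $i$ subtracts the $i$th unit vector plus a bounded error of mean zero. Let $D_j=[2^j,2^{j+1}]^d$.

From $y\in D_{j+1}$, use each operation $i$ exactly $\lfloor y_i-3\cdot2^{j-1}\rfloor$ times. The result has mean within $1$ of the center of $D_j$, and each coordinate has variance $O(2^j)$. By Chebyshev's inequality it lies in $D_j$ except with probability $C2^{-j}$, where $C=C(d,R)$.

Choose $j_0\ge2$ with $\sum_{j\ge j_0}C2^{-j}\le\delta$, and $W\ge dR\,2^{j_0+1}$. Then $UD_{j_0}\subset[-W,W]^d$, while the sets $UD_j$ contain arbitrarily large cubes. This proves the lemma.

For laws on the non-zero points of $\{0,1,\dots\}^d$, let $h(x)$ again be the best probability of reaching $0$ from $x$. A successful play has at most $x_1+\dots+x_d$ steps, so $h(x)$ is continuous in the laws.

Call a triple of finitely supported probability laws of this kind in the plane *admissible* if

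(1) (a) the means of the second and third laws are linearly independent;

(b) for some $\epsilon'<\epsilon$, we have $h\ge1-\epsilon'$ on arbitrarily large squares.

**Lemma 3.** *Let $(\mu_1,\mu_2,\mu_3)$ be admissible, and let $\eta>0$. Denote by $\mu_i^N$ the image of $\mu_i$ under $(x,y)\mapsto(x+Ny,0)$. There are $q_1,q_2,q_3\in(0,\eta)$, independent of $N$, such that*

$$(2)\qquad (1-q_i)\mu_i^N+q_i\Delta_{(0,1)},\qquad i=1,2,3,$$

*is admissible for all large $N$.*

**Proof.** Identify the plane with $\mathbb Z^2\times\{0\}$, and consider first the three-dimensional laws

$$(3)\qquad \mu_i'=(1-q_i)\mu_i+q_i\Delta_{(0,0,1)} .$$

Take $\delta>0$ with $\epsilon'+5\delta<\epsilon$. We make four choices, in the following order.

First, let $W$ be given by Lemma 2 for $\mu_2,\mu_3$. Fix a square $C_0$ of radius $W$, with integral center, on which the original triple has $h\ge1-\epsilon'$. When all the $q_i$ are small enough, the laws (3) have $h\ge1-\epsilon'-\delta$ on $C_0$. Fix $q_1\in(0,\eta)$ this small.

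Second, the means of the laws (3) are linearly independent when $q_2=q_3=0$. Lemma 2 therefore gives one radius $W'$ valid for all sufficiently small $q_2,q_3$. For any $z\in\mathbb Z^2$, the player can pass from arbitrarily large cubes into the cube of radius $W'$ about $(z,W')$, except with probability $\delta$.

Let him then use operation 1 until the third coordinate vanishes. The expected number of steps is at most $2W'/q_1$. By Markov's inequality he arrives, except with probability $\delta$, in the plane square $C_1$ of some radius $W''$ about $z$. We can choose $W''$ independently of $z$, $q_2$ and $q_3$.

Third, by Lemma 2, choose $z$ so that $\mu_2$ and $\mu_3$ lead from every point of $C_1$ into $C_0$ in a bounded number of steps, except with probability $\delta$.

Fourth, choose $q_2,q_3\in(0,\eta)$ small enough for the preceding choices, and so small that the step $(0,0,1)$ occurs during this last passage with probability at most $\delta$.

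The laws (3) now have $h\ge1-\epsilon'-5\delta$ on arbitrarily large cubes. The map $(x,y,v)\mapsto(x+Ny,v)$ takes them to the laws (2). For large $N$ it is one-to-one on their supports, so policies carry over. The image of a lattice cube contains a lattice square of the same side. This proves (1b).

Let $(a_i,b_i)$ be the mean of $\mu_i$. The determinant of the second and third means in (2) is

$$q_3(1-q_2)(a_2+Nb_2)-q_2(1-q_3)(a_3+Nb_3).$$

By (1a) for the original triple, this polynomial in $N$ is not identically zero. Hence (1a) holds for the new triple when $N$ is large.

**Proof of Theorem 5.** We may suppose that $g(n)\ge n^{-1/3}$. We construct admissible triples of the form

$$(4)\qquad \mu_{ij}=(1-q_{ij})\nu_{ij}+q_{ij}\Delta_{(0,1)},\qquad j=1,2,\dots,$$

where $\nu_{ij}$ is a law on the positive integers, placed on the first axis.

Begin with $\nu_{i1}=\Delta_1$, $q_{11}=q_{21}=0$ and $q_{31}=1/2$. From $(x,y)$ with $x>0$, use operation 3 until $y$ is exhausted, and then operation 1. Markov's inequality gives $h(x,y)\ge1-y/x$, so this triple is admissible.

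Given the $j$th triple, choose $(x_j,y_j)$ with $x_j\ge j$ and $h(x_j,y_j)\ge1-\epsilon$. Apply Lemma 3 with

$$\eta=2^{-j-1}\big/\max_{l\le j}(x_l+y_l)$$

to obtain the numbers $q_{i,j+1}>0$. Only then choose $N_j>N_{j-1}$, where $N_0=1$. Take it so large that the lemma applies and

$$(5)\qquad g(n)\le\min_iq_{i,j+1},\qquad n\ge N_j .$$

The next triple has the form (4), with $\nu_{i,j+1}=(1-q_{ij})\nu_{ij}+q_{ij}\Delta_{N_j}$.

As $j\to\infty$, $\nu_{ij}$ converges in total variation to a probability law, which we take as the law of $X_i$. Its mass at $1$ is $\prod_j(1-q_{ij})>0$. For $N_j\le n<N_{j+1}$,

$$T_i(n)=1-\prod_{l>j}(1-q_{il})\ge q_{i,j+1}\ge g(n).$$

In particular $\sum T_1T_2T_3=\infty$, and Theorem 2 gives $\liminf w=0$.

The laws $\nu_{i,j+1}$ are the images of the $\mu_{ij}$ under $(x,y)\mapsto x+N_jy$, a map which is one-to-one on their supports. With these laws the player can therefore reach $0$ from $n_j=x_j+N_jy_j$ with probability at least $1-\epsilon$, in at most $x_j+y_j$ steps. The law of $X_i$ differs from $\nu_{i,j+1}$ in total variation by at most

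$$\sum_{l>j}q_{il}\le2^{-j}/(x_j+y_j).$$

Hence $w(n_j)\ge h(n_j)\ge1-\epsilon-2^{-j}$, which completes the proof.

We have not determined whether two operations suffice in Theorem 5. Nor do we have a condition which is both necessary and sufficient for (1.2) when the tilted probabilities are not monotone.
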